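# An efficiency bound for candidate matrix estimates of the central mean and central subspaces

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G08, 62G20

*Keywords:* Candidate matrix; Elliptically contoured distribution; Integral transform; Semiparametric efficiency; Sufficient dimension reduction; Torsional rigidity

**Abstract.** The columns of a candidate matrix lie in the central (mean) subspace whatever the dimension of that subspace may be. We determine the asymptotic cost of this property. For a subspace of codimension at least two, and under regularity conditions that include a convex support of the predictors, we derive a lower bound for the risk of every regular root-$n$ candidate matrix estimate. The bound is governed by the torsional rigidity of the sections of the predictor density. Under further smoothness, the integral transform method with a data-driven kernel comes arbitrarily close to it. We then compare it with the semiparametric bound, assuming homoscedastic errors in the case of the mean. For links without flat parts, the two bounds agree for every orientation of the subspace if and only if the predictors are elliptically contoured. For iid predictors with finite fourth moment and finite Fisher information, and under uniform bounds on the signal, their ratio tends to the Fisher information of the standardized marginal as the number of predictors grows, whatever the orientation.

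## 1. Introduction

Let $Y\in\mathbb R$ be a response and $X\in\mathbb R^p$ a vector of predictors with density $f$. Sufficient dimension reduction looks for a $p\times q$ matrix $\mathcal B$ such that

$$Y\perp\!\!\!\perp X\mid \mathcal B^\top X\qquad\text{or}\qquad E(Y\mid X)=E(Y\mid \mathcal B^\top X).$$

The smallest column spaces with these properties are the central subspace [1,2] and the central mean subspace [3]. A common strategy is to estimate a *candidate matrix*, whose columns are known to lie in the subspace, and to take its leading eigenvectors. The dimension $q$ enters only at the last step. If it is set too low, the population eigenvectors are still genuine directions.

Zeng and Zhu [4] extended average derivative estimation [5] to a large family of candidate matrices that need no linearity condition. With $m(x)=E(Y\mid X=x)$ and a kernel $W$, their integral transform (ITM) method uses

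$$\xi(u)=E\{W(X,u)\nabla m(X)\}=-E\Big\{Y\frac{\nabla (Wf)}{f}(X,u)\Big\},\qquad \mathcal M_{\rm ITM}=\int\xi(u)\xi(u)^\top du. \tag{1}$$

Transformations of $Y$ give a version for the central subspace. All nondegenerate kernels identify the same subspace, but their variances differ. This raises two questions. How small can the variance be made by the choice of kernel? And can any candidate matrix, of whatever form, do better?

The closest earlier work is that of Newey and Stoker [6] on index models. They found the optimal weight for average derivatives when the predictors are elliptically symmetric, and discussed how to reach efficiency otherwise by combining weights. Hines et al. [7] optimize the weight for a scalar exposure, Xia [8] compares gradient and minimum average variance estimates of a single index, and Cook and Ni [9] optimize within the inverse regression family. Ma and Zhu [10,11] give the semiparametric bounds for the two subspaces. None of these results bounds the candidate matrix methods as a class, a class that also contains the outer product of gradients [12].

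In this article we find the sharp bound for that class. It follows from a single requirement, that a weak additional direction must not push the estimate out of the true subspace. It is approached by ITM estimates, so no regular candidate matrix estimate improves on the ITM family. Away from elliptically contoured distributions it is in general strictly larger than the semiparametric bound, and an efficient estimate must then acquire a spurious direction under some local alternative.

Section 2 formulates the requirement and Section 3 derives the bound. Section 4 constructs estimates that approach it. Section 5 compares it with the semiparametric bound, Section 6 evaluates it for specific predictor distributions, and Section 7 concludes. Conditions (A1)–(A4) of Appendix A.1 are assumed throughout, and the proofs of the theorems are in the Appendix.

## 2. Candidate matrices and safe estimates

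Let the data be $n$ iid observations from a law $P_0$ whose target subspace $\mathcal S_0$ has dimension $q$, and assume $d=p-q\ge2$. After a rotation, $\mathcal S_0=\mathbb R^q\times\{0\}$ and $X=(T,Z)\in\mathbb R^q\times\mathbb R^d$. We treat two cases together.

**(m)** For the central mean subspace, write $E(Y\mid X)=h(T)$ and $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$. Put
$$\dot\ell=\frac{Y-h(T)}{\sigma^2(X)}\nabla h(T),\qquad J=\nabla h\nabla h^\top,\qquad \rho=f/\sigma^2 .$$

**(c)** For the central subspace, put
$$\dot\ell=\nabla_t\log f_{Y|T}(Y\mid T),\qquad J(t)=E(\dot\ell\dot\ell^\top\mid T=t),\qquad \rho=f .$$

In both cases
$$E(\dot\ell\dot\ell^\top\mid X=x)\,f(x)=J(t)\rho(x). \tag{2}$$

Let $\delta:\mathbb R^p\to\mathbb R^q$ satisfy $E|\delta(X)|^2<\infty$. We denote by $P_{n,\delta}$ a law with the same predictor density in which $t$ is replaced by $t+n^{-1/2}\delta(x)$. The replacement is made in the conditional mean in case (m) and in the conditional density in case (c). Lemma 2 in the Appendix constructs these laws with score $\delta(X)^\top\dot\ell$.

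A $q$-dimensional estimate $\hat{\mathcal S}$ close to $\mathcal S_0$ is spanned by the columns of $(I_q,\hat\Theta^\top)^\top$ for a unique $d\times q$ matrix $\hat\Theta$. For a unit vector $v\in\mathbb R^d$ let $Q_v=I_d-vv^\top$.

**Definition 1.** An estimate is *safe* at $P_0$, with limit $L$, if $\sqrt n\hat\Theta\Rightarrow L$ under $P_0$ and the following hold.

- **(S1)** If $\delta(x)=\Theta^\top z$, then $\sqrt n\hat\Theta-\Theta\Rightarrow L$ under $P_{n,\delta}$.
- **(S2)** If $\delta$ is a smooth bounded function of $(t,v^\top z)$, then $\sqrt nQ_v\hat\Theta\Rightarrow Q_vL$ under $P_{n,\delta}$.

Condition (S1) is ordinary regularity under tilts of the subspace. In (S2) the regression may acquire one more direction, namely $v$. The estimate is not asked to find it, and may be biased towards it. Only $Q_v\hat\Theta$, the part of the estimate outside $\mathcal S_0+\operatorname{span}\{(0,v)\}$, must be unaffected.

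**Lemma 1.** *Let $\mathcal M(P)$ be a $p\times N$ matrix whose columns lie in the target subspace of $P$, for $P_0$ and for the laws in Definition 1. Suppose that $\hat{\mathcal M}$ is regular, that is, $\sqrt n\{\hat{\mathcal M}-\mathcal M(P)\}$ has the same limit law under $P_0$ and along each of these sequences. Let $\hat R$ be an $N\times q$ matrix tending to $R$ in probability, with $\mathcal M(P_0)R$ of rank $q$. Then $\operatorname{span}(\hat{\mathcal M}\hat R)$ is safe.*

If $\hat{\mathcal M}$ is symmetric and $\mathcal M(P_0)$ has rank $q$, take $\hat R=\hat\Pi(I_q,0)^\top$, where $\hat\Pi$ projects onto the $q$ leading eigenvectors. This gives the usual spectral estimate. Preliminary standardization is covered by applying the lemma to the back-transformed matrix.

## 3. The efficiency bound

Let $\Omega=\{f>0\}$ and $\Omega_t=\{z:(t,z)\in\Omega\}$. Define

$$\tau(t)=\sup_{u\in C_c^\infty(\Omega_t)}\Big\{2\int u\,dz-\int\frac{|\nabla u(z)|^2}{\rho(t,z)}\,dz\Big\},\qquad \mathcal T=\int\tau(t)J(t)\,dt, \tag{3}$$

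with $\tau(t)=0$ if $\Omega_t$ is empty. When $\rho(t,\cdot)=1$ on a convex plane domain, $\tau(t)$ is, up to normalization, the torsional rigidity of a beam with that cross-section [13]. The matrix $\mathcal T$ is finite and positive definite.

**Theorem 1.** *If an estimate is safe at $P_0$ and its limit $L$ is square integrable, then*
$$E(L^\top L)\succeq\mathcal T^{-1}.$$
*Consequently every safe estimate satisfies $E\|L\|_F^2\ge r_{\rm safe}:=\operatorname{tr}\mathcal T^{-1}$.*

The estimate need not be asymptotically linear, and it may use knowledge of $f$. For the trace correlation distance $D$ of [4], we have $2qnD(\hat{\mathcal S},\mathcal S_0)\Rightarrow\|L\|_F^2$. Hence $\liminf 2qn\,ED(\hat{\mathcal S},\mathcal S_0)\ge r_{\rm safe}$.

The idea of the proof is to apply (S2) to plane waves $\cos(\omega^\top z+\gamma)$. This forces the Fourier transform in $z$ of the density-weighted influence function to be parallel to $\omega$. A vector field with this property is a gradient, a fact familiar in vector tomography [14]. So the form $\nabla(Wf)/f$ in (1), which comes from integration by parts, is imposed on every safe method.

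## 4. Estimates that approach the bound

Suppose that $\Omega$ is known. Choose countably many weights $w\in C_c^\infty(\Omega)$ such that every element of $C_c^1(\Omega)$ is a $C^1$ limit of their linear combinations, with supports in a common compact subset of $\Omega$. Let $H(y)=y$ in case (m). In case (c), let $H$ range over $\cos(sy)$ and $\sin(sy)$ with $s$ rational. Enumerate all pairs as $(H_k,w_k)$, and put

$$m_k(x)=E\{H_k(Y)\mid X=x\},\quad \psi_k=\nabla w_k+w_k\nabla\log f,\quad \xi_k=E(w_k\nabla m_k).$$

For a fixed $N$ the estimate is computed in four steps. The first uses cross-fitting [15].

1. Split the sample in halves. On each half compute kernel estimates of $m_k$ and $\nabla\log f$, and evaluate them on the other half. Use a smooth compactly supported kernel of order $p+2$ and bandwidth $(\log n/n)^{1/(3p+4)}$. This gives $\hat\psi_k$ and $\hat\eta_k=H_k(Y)-\hat m_k(X)$.
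2. Let $\hat\xi_k$ be the sample mean of $w_k\nabla\hat m_k-\hat\eta_k\hat\psi_k$, and let $\hat\Xi=(\hat\xi_1,\dots,\hat\xi_N)$.
3. Let $\hat Q$ project onto the orthogonal complement of the $q$ leading eigenvectors of $\hat\Xi\hat\Xi^\top$. Let $\hat\Gamma_{kl}$ be the sample mean of $\hat\eta_k\hat\eta_l\hat\psi_k^\top\hat Q\hat\psi_l$.
4. With $\hat G=(\hat\Gamma+N^{-1}I_N)^{-1}$, take the $q$ leading eigenvectors of $\hat\Xi\hat G\hat\Xi^\top$.

In case (m), the last matrix estimates (1) for the kernel $W(x,u)=\sum_k(G^{1/2})_{uk}w_k(x)$, $u=1,\dots,N$, where $G$ is the limit of $\hat G$. In case (c) the kernel is a sum of the product kernels used in [4]. Unlike the plug-in estimate of [4], this version uses a pilot regression fit.

**Theorem 2.** *Suppose also that $f$ and the $m_k$ have $p+2$ continuous derivatives on $\Omega$. For every sufficiently large $N$ the above estimate is safe, with a centered normal limit $L_N$. Moreover $E(L_N^\top L_N)\to\mathcal T^{-1}$ as $N\to\infty$.*

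Thus the bound of Theorem 1 is sharp.

## 5. Elliptically contoured distributions

Let $\bar z(t)$ be the barycenter of $\rho(t,\cdot)$, and put

$$C(t)=\int\{z-\bar z(t)\}\{z-\bar z(t)\}^\top\rho(t,z)\,dz,\qquad \mathcal I=\int J(t)\otimes C(t)\,dt .$$

The efficient score for $\Theta$ is $\{Z-\bar z(T)\}\dot\ell^\top$, and $\mathcal I$ is the efficient information [10,11]. The semiparametric bound for our risk is therefore $r_{\rm eff}=\operatorname{tr}\mathcal I^{-1}$. Call $t$ *informative* if $\Omega_t\ne\emptyset$ and $J(t)\neq0$.

**Theorem 3.** *We have $r_{\rm safe}\ge r_{\rm eff}$. Consider the following statements.*

*(i) The function $\rho(t,\cdot)$ is elliptically contoured for almost every informative $t$.*

*(ii) The matrices $C(t)$ are multiples of a single matrix for almost every informative $t$.*

*Equality implies (i), and (i) and (ii) together imply equality. When $q=1$, equality is equivalent to (i) and (ii).*

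An efficient estimate is asymptotically linear and satisfies (S1). If $r_{\rm safe}>r_{\rm eff}$, it must violate (S2). For some weak extra direction it then has an asymptotic bias outside the true subspace. In case (m) this can happen even for normal predictors, because heteroscedasticity can destroy (i).

The subspace is unknown in practice, so one would like equality for all orientations.

**Theorem 4.** *Consider case (c), or case (m) with constant variance. Fix $f$ and $1\le q\le p-2$. For each $q$-dimensional subspace, let a regression with that target subspace be given, such that $J(T)\ne0$ almost surely. Then $r_{\rm safe}=r_{\rm eff}$ for all these regressions if and only if $X$ is elliptically contoured.*

Eaton's characterization [16] explains why ellipticity is needed for the *consistency* of inverse regression in all directions. The ITM method removes that need. Theorem 4 shows that the same condition returns, for all candidate matrix methods, as the condition for *efficiency*.

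## 6. Independent predictors and examples

Hall and Li [17] showed that most low-dimensional projections of high-dimensional data nearly satisfy the linearity condition. This is often invoked, also in [4], in support of working with elliptical distributions. The bound (3), however, depends on the high-dimensional sections, and the gap does not close as $p$ grows.

**Theorem 5.** *Let the original coordinates of $X$ be iid with a fixed density $f_1$ that has mean zero, variance one and a finite fourth moment. Let $\mathcal F\in[1,\infty]$ be its Fisher information for location. In case (m) let $\sigma^2=1$. Fix $q$ and let $p\to\infty$. The subspace and the regression may vary arbitrarily with $p$, subject to*
$$J(t)\preceq\bar J I_q,\qquad EJ(T)\succeq\underline J I_q$$
*for fixed positive constants $\bar J,\underline J$. If $\mathcal F<\infty$, then*
$$r_{\rm eff}\sim d\operatorname{tr}\{EJ(T)\}^{-1},\qquad r_{\rm safe}/r_{\rm eff}\to\mathcal F .$$
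*If $\mathcal F=\infty$, then $r_{\rm safe}/d\to\infty$.*

The limit equals one only for normal predictors. It is $5/4$ for $t_5$ marginals and $3$ for gamma marginals of shape $3$.

The examples below assume $\sigma^2=1$ in case (m). We use the fact, from Lemma 3(ii), that
$$\tau(t)\le\int|V|^2\rho(t,z)\,dz\quad\text{for every smooth field } V \text{ with } \operatorname{div}_zV=1. \tag{4}$$

**Example 1.** Let $Z$ be independent of $T$, with covariance $C_0$, and let $\tau_0$ be the supremum in (3) for the density of $Z$. Then $\mathcal T=\tau_0EJ(T)$ and $\mathcal I=EJ(T)\otimes C_0$. Hence
$$r_{\rm eff}/r_{\rm safe}=\tau_0\operatorname{tr}C_0^{-1}$$
for every link. For the uniform distribution on an equilateral triangle of side $a$, the classical solution [13] gives $\tau_0=a^2/80$, and $C_0=a^2I_2/24$. The best possible efficiency is $3/5$.

**Example 2.** In Example 1, let $Z\sim\sum_j\pi_jN(ac_j,I_d)$, where finitely many distinct $c_j$ affinely span $\mathbb R^d$. Since $d\ge2$, there is a smooth, compactly supported, divergence-free field $V_1$ that equals $c_j/d$ near each $c_j$. Taking $V=z/d-aV_1(z/a)$ in (4) gives $\limsup_{a\to\infty}\tau_0\le1/d$. Since $\operatorname{tr}C_0^{-1}=O(a^{-2})$, the best efficiency is $O(a^{-2})$. Safe estimates gain nothing from the spread between well-separated clusters.

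**Example 3.** Let $X$ be uniform on $(-\sqrt3,\sqrt3)^p$, and let $Q$ project onto $\mathcal S_0^\perp$, for an arbitrary $\mathcal S_0$. Each section $\Omega_t$ is a polytope. Following Makai [18], divide it according to the nearest facet, and divide each part into segments normal to that facet. On a segment $[0,l]$ we have $\int u=\int(l-s)u'$ and $\int(l-s)^2ds=\int s^2ds$. The Cauchy–Schwarz inequality then gives $\int\tau\,dt\le E\Delta^2$, where
$$\Delta=\operatorname{dist}(Z,\partial\Omega_T)=\min_{i:\,Q_{ii}>0}\,(\sqrt3-|X_i|)/\sqrt{Q_{ii}} .$$
Because $\sum\sqrt{Q_{ii}}\ge\sum Q_{ii}=d$, we have $P(\Delta>s)\le e^{-sd/\sqrt3}$. Hence $\int\tau\,dt\le6/d^2$.

In the linear model $Y=\beta^\top X+\varepsilon$ with $|\beta|=1$ and standard normal errors, every safe estimate thus has risk at least $d^2/6$, for every $\beta$. Least squares has risk $d$.

## 7. Conclusion

Keeping the estimated directions inside the true subspace, regardless of its dimension, has an exact first-order cost. The ITM family incurs no more than this cost, and no regular candidate matrix estimate incurs less.

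Like the convolution theorem, Theorem 1 concerns regular estimates. It is not a minimax bound over all procedures. The limits in Theorems 2 and 5 are iterated, with $n\to\infty$ first. We have not studied the growth of $N$ or $p$ with $n$.

## Appendix

### A.1. Regularity conditions

- **(A1)** The set $\Omega$ is open and convex, $f$ is continuously differentiable on $\Omega$, and $E|X|^2<\infty$.
- **(A2)** For almost every $t$ with $\Omega_t\neq\emptyset$ there are a ball $B_t\subset\Omega_t$ and $c_t>0$ such that
$$f(t,\lambda z+(1-\lambda)y)\ge c_tf(t,z)\qquad\text{for }z\in\Omega_t,\ y\in B_t,\ \tfrac12\le\lambda\le1.$$
- **(A3m)** In case (m), $h\in C^1(\mathbb R^q)$ has a bounded gradient, $\sigma^2$ is continuous on $\Omega$ and bounded away from zero, and $E[\{Y-h(T)\}^4\mid X]$ is bounded.
- **(A3c)** In case (c), $t\mapsto f_{Y|T}^{1/2}(\cdot\mid t)$ is continuously differentiable as a map from $\mathbb R^q$ into $L^2$, with derivative $\frac12\dot\ell f_{Y|T}^{1/2}$, and $J$ is bounded.
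- **(A4)** The matrix $EJ(T)$ is positive definite.

Condition (A2) holds for log-concave densities, finite normal mixtures, multivariate $t$ densities, products of $t$ densities, and densities bounded away from zero and infinity on $\Omega$. It passes from $f$ to $\rho$.

### A.2. Two lemmas

**Lemma 2.** *The laws $P_{n,\delta}$ can be chosen so that, with $s=\delta(X)^\top\dot\ell$, the log likelihood ratio of the sample is $n^{-1/2}\sum_is_i-\frac12Es^2+o_p(1)$ under $P_0$.*

*Proof.* It suffices to check differentiability in quadratic mean [19, Lemma 25.14]. In case (c) this follows from (A3c) and dominated convergence.

In case (m), let $\eta=Y-h(T)$ and $\eta_K=\eta1\{|\eta|\le K\}$. For large $K$ put
$$e_K=\{\eta_K-E(\eta_K\mid X)\}/E(\eta\eta_K\mid X).$$
Then $|e_K|\le C_1K$, $E(e_K\mid X)=0$ and $E(e_K\eta\mid X)=1$. Also $E\{(e_K-\eta/\sigma^2)^2\mid X\}\to0$ uniformly as $K\to\infty$.

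Let $D_n=h(t+n^{-1/2}\delta)-h(t)$, so that $\sqrt nD_n\to\delta^\top\nabla h$ in $L^2$. Choose $K_n\to\infty$ so slowly that the set $\{C_1K_n|D_n|>1/2\}$ has probability $o(1/n)$. On this set, shift $Y$ by $D_n$. Off it, multiply the conditional law by $1+D_ne_{K_n}$. The conditional mean is then $h+D_n$ everywhere. The exceptional set is negligible, and off it $\sqrt n\{(1+D_ne_{K_n})^{1/2}-1\}\to s/2$ in $L^2$. □

For the next lemma, fix $t$ at which (A2) holds and $\int(1+|z|^2)\rho\,dz<\infty$, and write $\rho$ for $\rho(t,\cdot)$. Let $\mathcal G_t$ be the closure of $\{\nabla u/\rho:u\in C_c^\infty(\Omega_t)\}$ in $L^2(\rho;\mathbb R^d)$. Let $\Pi_t$ be the projection onto $\mathcal G_t$.

**Lemma 3.** *(i) A field $\Phi\in L^2(\rho;\mathbb R^d)$ belongs to $\mathcal G_t$ if and only if $F=\Phi\rho$, extended by zero, is curl-free on $\mathbb R^d$ in the sense of distributions.*

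*(ii) If $V\in L^2(\rho;\mathbb R^d)$ is smooth and $\operatorname{div}V=1$, then $\tau(t)=\|\Pi_tV\|^2$.*

*Proof.* (ii) The expression maximized in (3) equals $-2\langle V,\nabla u/\rho\rangle-\|\nabla u/\rho\|^2$.

(i) Convergence of $\Phi$ in $L^2(\rho)$ implies convergence of $F$ in $L^1$, which proves necessity. For sufficiency, let $\chi$ be a smooth probability density compactly supported in $B_t$, and put
$$F_\lambda(z)=\int F\Big(\frac{z-(1-\lambda)y}{\lambda}\Big)\chi(y)\,dy,\qquad \tfrac12\le\lambda<1.$$
This field is smooth, bounded, integrable and curl-free. By convexity it vanishes off $\Omega_t$. By (A2) and a change of variables, the maps $F\mapsto F_\lambda$ are uniformly bounded on $L^2(1/\rho)$. As $\lambda\to1$ they converge to the identity on the dense subspace $C_c(\Omega_t)$, and hence on all of $L^2(1/\rho)$. It is therefore enough to treat $F_\lambda$.

Write $F_\lambda=\nabla u$. Since $d\ge2$ and $\nabla u\in L^1$, the Sobolev inequality allows us to choose the additive constant so that $u\in L^{d/(d-1)}$. Being Lipschitz, $u$ tends to zero at infinity. Each point outside $\Omega_t$ lies in a closed half-space disjoint from $\Omega_t$, on which $u$ is constant. Thus $u=0$ off $\Omega_t$.

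The truncation $u_\epsilon=\operatorname{sgn}(u)(|u|-\epsilon)_+$ consequently has compact support in $\Omega_t$, and $\nabla u_\epsilon\to\nabla u$ in $L^2(1/\rho)$. On compact subsets of $\Omega_t$ the weight is bounded above and below, so mollifying $u_\epsilon$ completes the proof. □

We record a consequence of (3). For $u\in C_c^\infty(\mathbb R^d)$, let $O_u$ be the open set $\{t:\{t\}\times\operatorname{supp}u\subset\Omega\}$. Let $\tau_u(t)$ be the positive part of the expression in (3) on $O_u$, and zero elsewhere. These functions are lower semicontinuous, so by the Lindelöf property
$$\tau=\sup_i\tau_{u_i}\quad\text{for some sequence }u_1,u_2,\dots \tag{A.1}$$
In particular $\tau$ is measurable. It is positive when $\Omega_t\neq\emptyset$, and integrable by (4) with $V=z/d$. Hence $\mathcal T$ is finite and, by (A4), positive definite.

### A.3. Proofs in Sections 2 and 3

**Proof of Lemma 1.** Let subscripts 1 and 2 denote the first $q$ and the last $d$ rows. Put $\hat K=\hat R(\hat{\mathcal M}_1\hat R)^{-1}$, so that $\hat\Theta=\hat{\mathcal M}_2\hat K$ and $\hat{\mathcal M}_1\hat K=I_q$. By contiguity, $\hat K$ has the same probability limit under $P_0$ and under each $P_n=P_{n,\delta}$. Let $E_n=\sqrt n\{\hat{\mathcal M}-\mathcal M(P_n)\}$.

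In (S1), $\mathcal M_2(P_n)=n^{-1/2}\Theta\mathcal M_1(P_n)$, so
$$\sqrt n\hat\Theta-\Theta=(E_{n,2}-n^{-1/2}\Theta E_{n,1})\hat K .$$
In (S2), $Q_v\mathcal M_2(P_n)=0$, so $\sqrt nQ_v\hat\Theta=Q_vE_{n,2}\hat K$. Slutsky's lemma gives the result. □

**Proof of Theorem 1.** The proof has three steps.

*Step 1: covariance identities.* Take finitely many functions $\delta$ of the types in Definition 1. Along a subsequence, $\sqrt n\hat\Theta$ and the normalized score sums converge jointly under $P_0$, to $L$ and a centered Gaussian family $G(\delta)$.

By Lemma 2 and Le Cam's third lemma [19, Theorem 6.6], the limit law of $\sqrt n\hat\Theta$ under $P_{n,\gamma\delta}$ is obtained by weighting with $\exp\{\gamma G(\delta)-\gamma^2EG(\delta)^2/2\}$. Take means in (S1) and (S2), and differentiate at $\gamma=0$, which is allowed because $L\in L^2$. This gives
$$E\{LG(\Theta^\top z)\}=\Theta,\qquad Q_vE\{LG(\delta)\}=0\quad\text{for }\delta=\delta(t,v^\top z). \tag{A.2}$$

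*Step 2: plane waves.* Fix $b,c\in\mathbb R^q$ and put $j(t)=b^\top J(t)b$. Consider a finite sum
$$V(t,z)=\frac zd+\sum_ra_r\beta_r(t)\cos(\omega_r^\top z+\gamma_r),$$
where $\beta_r\in C_c^\infty(\mathbb R^q)$, $\omega_r\ne0$, and $a_r\in\mathbb R^d$ is orthogonal to $\omega_r$. With $e_k$ the coordinate vectors, define
$$G_V=\frac1d\sum_{k=1}^de_kG(bz_k)+\sum_ra_rG\{b\beta_r\cos(\omega_r^\top z+\gamma_r)\}.$$
The function $bz_k$ is the tilt with $\Theta=e_kb^\top$. By (A.2), the first sum contributes $b^\top c$ to $E\{(Lc)^\top G_V\}$ and the waves contribute zero. By (2), $E|G_V|^2=\int|V|^2j\rho\,dx$. Therefore
$$(b^\top c)^2\le E|Lc|^2\,\inf_V\int|V|^2j\rho\,dx. \tag{A.3}$$

*Step 3: the infimum.* The infimum equals $\|\Phi\|^2$, where $\Phi$ is the component of $z/d$ orthogonal to all the waves in $L^2(j\rho;\mathbb R^d)$. Use rational $\omega$, the amplitudes $a=\omega_ke_l-\omega_le_k$, the phases $0$ and $\pi/2$, and arbitrary $\beta$. For almost every $t$ with $j(t)>0$, the Fourier transform of $F=\Phi(t,\cdot)\rho(t,\cdot)\in L^1$ then satisfies $\omega_k\hat F_l=\omega_l\hat F_k$ at all rational $\omega$. By continuity this holds at all $\omega$, so $F$ is curl-free.

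By Lemma 3, $\Phi(t,\cdot)\in\mathcal G_t$ and
$$\int\frac{z^\top\Phi}{d}\,\rho\,dz\le\Big\{\tau(t)\int|\Phi|^2\rho\,dz\Big\}^{1/2}.$$
Multiply by $j(t)$ and integrate. We obtain $\|\Phi\|^2=\langle z/d,\Phi\rangle\le(b^\top\mathcal Tb)^{1/2}\|\Phi\|$. So the infimum in (A.3) is at most $b^\top\mathcal Tb$. The choice $b=\mathcal T^{-1}c$ yields $E|Lc|^2\ge c^\top\mathcal T^{-1}c$. □

### A.4. Proof of Theorem 2

Regard $m_k$ as a function of $t$, and let $\eta_k=H_k(Y)-m_k(T)$. In both cases $E(\eta_k\dot\ell\mid X)=\nabla_tm_k$. Let $A$ be the $q\times N$ matrix with columns $A_k=E(w_k\nabla_tm_k)$, and let $\psi_{k,z}=\nabla_z(w_kf)/f$. Put
$$\Gamma_{kl}=E(\eta_k\eta_l\psi_{k,z}^\top\psi_{l,z}),\qquad G=(\Gamma+N^{-1}I_N)^{-1},\qquad \mathcal T_N=AGA^\top .$$

*Step 1: approximation.* Fix $b$ and let $j=b^\top Jb$. For $U=\sum_kc_k\eta_kw_k(X)$ define
$$\Lambda(U)=2E(Ub^\top\dot\ell)-E|\nabla_z(Uf)/f|^2=2b^\top Ac-c^\top\Gamma c .$$
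Then $b^\top\mathcal T_Nb=\max_c\{\Lambda(U)-|c|^2/N\}$ increases to $\sup_U\Lambda(U)$ as $N\to\infty$. We show that this supremum is at least $b^\top\mathcal Tb$.

By (A.1) and inner regularity, there are finitely many disjoint compact sets $E_i\subset O_{u_i}\cap\{\tau_{u_i}>0\}$ for which $\sum_i\int_{E_i}j\tau_{u_i}\,dt$ is arbitrarily close to $\int j\tau\,dt$. Take $\chi_i\in C_c^\infty(O_{u_i})$ equal to one on $E_i$. Let $\alpha=b^\top\dot\ell$ in case (c), and $\alpha=\{Y-h(T)\}b^\top\nabla h(T)$ in case (m). For
$$U^*=\sum_i\alpha1_{E_i}(T)\,\frac{\chi_i(T)u_i(Z)}{f(X)},$$
direct calculation gives $\Lambda(U^*)=\sum_i\int_{E_i}j\tau_{u_i}\,dt$.

Each $\alpha1_{E_i}$ is an $L^2$ limit of finite sums $\sum_k\eta_k\beta_k(T)$ with $\beta_k\in C_c^\infty$. This is clear in case (m). In case (c), the products $H_k(Y)\beta(T)$ span a dense subspace of the square integrable functions of $(Y,T)$, by Fourier uniqueness. Centering given $T$ is a contraction that fixes $\alpha1_{E_i}$, which gives the claim.

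Next, each $\beta_k\chi_iu_i/f$ lies in $C_c^1(\Omega)$ and can be approximated by the chosen weights. The functional $\Lambda$ is continuous under both approximations, so $\sup_U\Lambda(U)\ge b^\top\mathcal Tb$. By monotonicity and compactness of the unit sphere, for every $\epsilon>0$,
$$\mathcal T_N\succeq(1-\epsilon)\mathcal T\quad\text{for all large }N. \tag{A.4}$$
In particular, $A$ has rank $q$ for large $N$. Fix such an $N$.

*Step 2: linearization.* Let $\Delta_m$ and $\Delta_g$ be the errors of the estimates of $m_k$ and $\nabla\log f$, and let $\epsilon_n=(\log n/n)^{1/(3p+4)}$. The standard uniform rates [20] give, on compact subsets of $\Omega$,
$$\Delta_m=O_p(\epsilon_n^{p+2}),\qquad |\nabla\Delta_m|+|\Delta_g|=O_p(\epsilon_n^{p+1}).$$
A summand of $\hat\xi_k$ differs from $w_k\nabla m_k-\eta_k\psi_k$ by
$$(w_k\nabla\Delta_m+\Delta_m\psi_k)-\eta_kw_k\Delta_g+w_k\Delta_m\Delta_g .$$
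Condition on the half sample used for fitting. The bracket has mean $\int\nabla(w_kf\Delta_m)\,dx=0$, and the next term also has mean zero. Their second moments tend to zero. The last term is $O_p(\epsilon_n^{2p+3})=o_p(n^{-1/2})$. Hence $\hat\xi_k$ is asymptotically linear, and its last $d$ coordinates have mean-zero influence function $-\eta_k\psi_{k,z}$ and limit zero.

It follows that $\hat Q$ is consistent and $\hat G\to G$ in probability. As in the proof of Lemma 1, $\hat\Theta=\hat\Xi_2\hat K$, where now $\hat K\to K=GA^\top\mathcal T_N^{-1}$. So $\hat\Theta$ has influence function
$$\varphi=-(\eta_1\psi_{1,z},\dots,\eta_N\psi_{N,z})K,\qquad E(\varphi^\top\varphi)=K^\top\Gamma K\preceq\mathcal T_N^{-1}. \tag{A.5}$$

*Step 3: safety.* Integration by parts gives
$$-E(\eta_k\psi_{k,z}\,\delta^\top\dot\ell)=\int w_kf\,\nabla_z(\delta^\top\nabla_tm_k)\,dx .$$
For $\delta=\Theta^\top z$ this equals $\Theta A_k$, and $AK=I_q$. For $\delta=\delta(t,v^\top z)$ it is a multiple of $v$. Le Cam's third lemma now gives (S1) and (S2). The convergence of $E(L_N^\top L_N)$ follows from (A.4), (A.5) and Theorem 1. □

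### A.5. Proofs in Section 5

**Proof of Theorem 3.** Fix $t$, put $y=z-\bar z(t)$, and take $V=C^{-1}y/\operatorname{tr}C^{-1}$ in Lemma 3. This gives
$$\tau(t)\le\|V\|^2=1/\operatorname{tr}C(t)^{-1},$$
a weighted form of Nicolai's inequality [21]. Equality holds exactly when $V\rho$ is curl-free, that is, when
$$(C^{-1}y)_l\,\partial_k\rho-(C^{-1}y)_k\,\partial_l\rho=0\quad\text{for all }k,l.$$
These linear vector fields generate the rotation group of the form $y^\top C^{-1}y$, which is transitive on its level sets. So equality holds exactly when $\rho(t,\cdot)$ is elliptically contoured. Thus
$$\mathcal T\preceq\mathcal N:=\int \frac{J(t)}{\operatorname{tr}C(t)^{-1}}\,dt,$$
with equality exactly when (i) holds.

Now let $\mathcal I(t)=J(t)\otimes C(t)$ and $\mathcal K(t)=\mathcal N^{-1}\otimes C(t)^{-1}/\operatorname{tr}C(t)^{-1}$. Then $\int\mathcal K(t)\mathcal I(t)\,dt=I_{qd}$ and $\operatorname{tr}\int\mathcal K(t)\mathcal I(t)\mathcal K(t)\,dt=\operatorname{tr}\mathcal N^{-1}$. Consequently
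$$\operatorname{tr}\mathcal N^{-1}-\operatorname{tr}\mathcal I^{-1}=\operatorname{tr}\int\{\mathcal K(t)-\mathcal I^{-1}\}\,\mathcal I(t)\,\{\mathcal K(t)-\mathcal I^{-1}\}\,dt\ge0 .$$
Under (ii), direct substitution shows that the left side is zero. If $q=1$ and it is zero, then $\mathcal K(t)=\mathcal I^{-1}$ for almost every informative $t$, which implies (ii). Combining the two inequalities proves the theorem. □

**Proof of Theorem 4.** Parallel sections of an elliptical density are elliptical with a common shape. Sufficiency therefore follows from Theorem 3.

Conversely, by Theorem 3, almost every section of $f$ parallel to any given $d$-dimensional subspace is elliptical. This property is affine invariant, so we may assume $EX=0$ and $\operatorname{cov}(X)=I_p$.

Fix a unit vector $\theta$ and write $x=y+s\theta$ with $y\perp\theta$. Let $c(y)$ be the conditional mean of $s$ given $y$, defined on the projection $\Omega'$ of $\Omega$. Given $\zeta\perp\theta$, choose a $d$-dimensional subspace containing $\theta$ and $\zeta$. In an elliptical section parallel to it, $f$ is symmetric along each line of direction $\theta$, and the center of symmetry is an affine function of the line. Hence $f(y+s\theta)$ is symmetric about $s=c(y)$ for almost every $y$. Moreover, for each $\zeta$,
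$$c(y+\zeta)+c(y-\zeta)=2c(y)\quad\text{for almost every }y\text{ with }y\pm\zeta\in\Omega'. \tag{A.6}$$

The function $c$ is locally essentially bounded. Indeed, for a ball $B(y_0,2r)\subset\Omega'$, choose $M$ so that the part of it where $|c|>M$ has measure less than $|B(0,r)|/2$. By Fubini's theorem, for almost every $y\in B(y_0,r)$ some $\zeta$ satisfies both (A.6) and $|c(y\pm\zeta)|\le M$.

Mollifying (A.6) now shows that $c$ is affine almost everywhere. Since $\theta^\top X$ has mean zero and is uncorrelated with the projection of $X$ onto $\theta^\perp$, we get $c=0$. So $f$ is invariant under the reflection in every hyperplane $\theta^\perp$, and $X$ is spherical. □

### A.6. Proof of Theorem 5

Work in the original coordinates. Let $B$ be an orthonormal basis matrix of $\mathcal S_0$ with rows $b_i^\top$, and let $Q=I_p-BB^\top$. Then $T=B^\top X$, and we identify $Z$ with $QX$. The constants $C$ below do not depend on $p$ or $B$.

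*Step 1: an upper bound for $\tau$.* Take $\phi\in C_c^\infty(\mathbb R)$ with $a=E\phi'(X_1)\ne0$, and put $F(x)=Q(\phi(x_1),\dots,\phi(x_p))^\top$. Then
$$\operatorname{div}_zF=ad+\zeta,\qquad \zeta(x)=\sum_iQ_{ii}\{\phi'(x_i)-a\}.$$
The field $R(t,z)=z\int_0^1s^{d-1}\zeta(t,sz)\,ds$ satisfies $\operatorname{div}_zR=\zeta$. So $V=(F-R)/(ad)$ has divergence one in $z$.

Since $|\nabla\zeta|\le C\sqrt p$,
$$|R|\le\frac{|z|}d\Big\{|\zeta(x)|+\frac{C\sqrt p\,|z|}{d}\Big\}.$$
Both $E\zeta^4$ and $E|Z|^4$ are at most $Cp^2$, so $E|R|^2=O(1)$. Also $E|F|^2\le pE\phi(X_1)^2$. By (4),
$$\limsup_{p\to\infty}\ d\int\tau\,dt\le\inf_\phi\frac{E\phi(X_1)^2}{\{E\phi'(X_1)\}^2}=\frac1{\mathcal F}. \tag{A.7}$$
The equality is the variational formula for Fisher information [22, Section 4.4], which includes the case $\mathcal F=\infty$. In that case $d\mathcal T\to0$, as required. From now on let $\mathcal F<\infty$.

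*Step 2: a lower bound for $\tau$.* Let $g=\nabla\log f$. Its coordinates are iid with mean zero and variance $\mathcal F$. The density $f$ lies in $W^{1,1}(\mathbb R^p)$. For almost every $t$, Lemma 3(i) therefore gives $Qg\in\mathcal G_t$, and integration by parts gives $\int(z/d)^\top Qg\,f\,dz=-f_T(t)$. Using the element $Qg/(d\mathcal F)$ of $\mathcal G_t$ in Lemma 3(ii), we find
$$d\tau(t)-\frac{f_T(t)}{\mathcal F}\ge-\frac1{\mathcal F^2}\int\Big(\frac{|Qg|^2}d-\mathcal F\Big)f\,dz .$$
Now $|Qg|^2=|g|^2-|B^\top g|^2$ and $E|B^\top g|^2=q\mathcal F$. By the law of large numbers, $|Qg|^2/d\to\mathcal F$ in $L^1$. So the negative part of $d\tau-f_T/\mathcal F$ tends to zero in $L^1$. By (A.7), so does its positive part. Hence $d\mathcal T=EJ(T)/\mathcal F+o(1)$, and
$$r_{\rm safe}\sim\mathcal F\,d\operatorname{tr}\{EJ(T)\}^{-1}.$$

*Step 3: the semiparametric bound.* Let $\mu=E(Z\mid T)$ and $\mathcal I_0=EJ(T)\otimes I_d$, and view $Z$ and $g_z=Qg$ as vectors in $\mathbb R^d$. Integration by parts gives $E\{J\otimes(Z-\mu)g_z^\top\}=-\mathcal I_0$. Also $E(J\otimes g_zg_z^\top)\preceq\bar J\mathcal FI_{qd}$. By the Cauchy–Schwarz inequality, the eigenvalues of $\mathcal I$ are at least $\underline J^2/(\bar J\mathcal F)$. It therefore suffices to show that
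$$\mathcal I-\mathcal I_0=E\{J\otimes(ZZ^\top-I_d)\}-E(J\otimes\mu\mu^\top)$$
has trace norm $o(d)$.

The variables $X_iX_k-E(X_iX_k)$, $i\le k$, are orthogonal with bounded variances. By Bessel's inequality the first matrix has bounded Frobenius norm, so its trace norm is $O(\sqrt d)$. The second matrix is nonnegative definite, with trace at most $q\bar J\sum_iE\mu_i^2$, where $\mu_i(T)=E(X_i\mid T)$.

Suppose $|b_i|^2\le1/2$, and let $T_{-i}=\sum_{k\ne i}b_kX_k$. Translating $(X_k)_{k\ne i}$ by the vector $w$ with coordinates $w_k=b_k^\top(I_q-b_ib_i^\top)^{-1}b_i$ translates $T_{-i}$ by $b_i$, and $|w|^2\le2|b_i|^2$. Hence the function
$$\kappa(s)=E\operatorname{sgn}\mu_i(T_{-i}+sb_i)$$
is Lipschitz with constant at most $E|\sum_{k\neq i}w_kg_k|\le(2\mathcal F)^{1/2}|b_i|$. It follows that
$$E|\mu_i|=E[X_i\{\kappa(X_i)-\kappa(0)\}]\le C|b_i|,\qquad E\mu_i^2\le(E|\mu_i|)^{2/3}(E\mu_i^4)^{1/3}\le C|b_i|^{2/3}.$$
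Since $\sum|b_i|^2=q$, at most $2q$ indices are excluded, and each of them contributes at most one. Hölder's inequality gives $\sum_iE\mu_i^2=O(p^{2/3})$. Thus $r_{\rm eff}=\operatorname{tr}\mathcal I_0^{-1}+o(d)$, which completes the proof. □
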